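# Sharp bounds on active-set identification for an augmented Lagrangian method with Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method P-D ALM of Cristofari, Di Pillo, Liuzzi and Lucidi adds active-set Newton steps to the augmented Lagrangian scheme of ALGENCAN. Its authors asked how many iterations it needs to identify the active set. We determine the worst-case number of outer iterations in terms of the complementarity margin $\delta^*$, for smooth problems satisfying two error bounds on the box and for geometrically decreasing subproblem tolerances. With $\Lambda=\log(1/\delta^*)$, the first correct estimate takes $\Theta(\Lambda^2)$ iterations for the method as analyzed, and $\Theta(\Lambda\log\Lambda)$ with the stricter acceptance test of its implementation. Without Newton steps, $O(\Lambda)$ iterations suffice. The lower bounds use exactly solved subproblems and convex problems in six variables that satisfy LICQ, strict complementarity and the strong second-order condition. Under LICQ and the ordinary second-order condition alone, we show that convergence can be arbitrarily slow. When the initial penalty parameter is small, changing one update restores the bound $O(\Lambda)$.

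**Keywords.** Constrained optimization. Augmented Lagrangian methods. Active-set identification. Worst-case complexity.

**MSC subject classifications.** 90C30. 90C60. 65K05.

## 1 Introduction

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad \ell\le x\le u, \tag{1}$$
with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$, and finite bounds $\ell_i<u_i$.

A standard tool for (1) is the safeguarded augmented Lagrangian method (ALM) on which ALGENCAN is built [1]. The method P-D ALM [5] starts each of its iterations by trying a Newton step in the variables estimated as non-active. As in the stabilization technique of [9], the step is accepted when its length is below a threshold, which then shrinks by a fixed factor. The implementation in [5] also requires a decrease of the infeasibility. We call that version P-D ALM$^+$.

The rate analysis in [5] is asymptotic. It assumes the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). In [5, Section 3.1], the authors pose the open problem of describing the neighborhood where their active-set estimate is correct and bounding the number of iterations needed for identification. They suggest adapting the complexity results of Birgin and Martínez [2].

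With geometric tolerances, those results bound the outer iterations of ALM for accuracy $\delta$ by $O(\log(1/\delta))$ when the penalty weight stays bounded. In general, $O(\log^2(1/\delta))$ iterations give an approximate KKT point or an approximate stationary point of the infeasibility. Upper bounds on the identification time are known for other methods, such as the proximal gradient method [12] and first-order primal-dual methods for convex problems [6]. We know of no previous bound, upper or lower, for P-D ALM.

We answer the question for $C^3$ problems satisfying two error bounds, (A2) and (A3) below, and for geometric tolerances. Let $\delta^*$ be the complementarity margin and $\Lambda=\log(1/\delta^*)$. The worst-case index of the first correct estimate is as follows.

| Method | Outer iterations |
|---|---|
| ALM | $O(\Lambda)$ |
| P-D ALM$^+$ | $\Theta(\Lambda\log\Lambda)$ |
| P-D ALM | $\Theta(\Lambda^2)$ |

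Under strict complementarity and with a small initial penalty parameter, the same orders hold for permanent identification.

Our main contribution is the pair of lower bounds, which show that the Newton steps make the worst case strictly worse. They are attained on convex problems, with exact subproblem solutions. In the example for P-D ALM the penalty parameter stays constant, so the logarithmic bound of [2] does not extend to this method.

The construction also shows how far the assumptions in [5] can be relaxed. The ordinary second-order sufficient condition (SOSC) is known to give local linear convergence of ALM when the penalty weight is large enough [8]. Under LICQ and SOSC, both versions of P-D ALM can converge arbitrarily slowly on problems where ALM converges linearly.

Section 2 recalls the algorithms and states the assumptions. Section 3 gives the identification neighborhood and the upper bounds. The examples are built in Section 4 and used in Section 5 to prove the lower bounds. Section 6 studies a modified threshold, and Section 7 contains final remarks.

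## 2 Notation and Preliminary Results

Let $X=[\ell,u]$, let $\mathcal P$ be the projection onto $X$, and let $\|\cdot\|$ be the Euclidean norm. For $z=(x,\mu)$, set
$$L(z)=f(x)+\mu^Th(x),\qquad L_a(x,\mu;\epsilon)=L(x,\mu)+\tfrac1\epsilon\|h(x)\|^2,$$
$$\pi(x,v)=\|x-\mathcal P(x-v)\|_\infty,\qquad r(z)=\max\{\pi(x,\nabla_xL(z)),\|h(x)\|_\infty\}.$$
The KKT pairs are the zeros of $r$. For $x\in X$, the function $\pi(x,\cdot)$ is 1-Lipschitz and satisfies $\pi(x,\alpha v)\le\max\{1,\alpha\}\pi(x,v)$ for $\alpha>0$.

At a KKT pair $z^*=(x^*,\mu^*)$, consider the nonzero vectors $v$ such that $\nabla h(x^*)^Tv=0$ and $v_i=0$ whenever $\nabla_{x_i}L(z^*)\ne0$. SSOSC requires $v^T\nabla^2_{xx}L(z^*)v>0$ for all of them. SOSC requires it only for those that are feasible directions for $X$ at $x^*$. Strict complementarity means that $\nabla_{x_i}L(z^*)\neq0$ at every active bound.

### 2.1 The Algorithms

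Write $g=\nabla_xL(z)$ and $\omega_i=(u_i-x_i)^2/[(x_i-\ell_i)^2+(u_i-x_i)^2]$. The active-set estimate of [5], which derives from [7], is
$$\mathcal L(z)=\{i: g_i>0,\ x_i-\ell_i\le\nu\omega_ig_i\},\qquad 
\mathcal U(z)=\{i: g_i<0,\ u_i-x_i\le-\nu(1-\omega_i)g_i\}.$$

The parameters are $\nu,\Delta_0,\epsilon_0>0$, $\beta,\eta,\theta\in(0,1)$, and a box $\mathcal M=[\bar\mu_{\min},\bar\mu_{\max}]^p$ with nonempty interior. Throughout, the tolerances $\tau_k\ge0$ are nonincreasing and satisfy $\tau_k\le\hat\tau q^k$, with parameters $\hat\tau>0$ and $q\in(0,1)$. Iteration $k$ of P-D ALM starts from $z_k=(x_k,\bar\mu_k)\in X\times\mathcal M$ and proceeds as follows.

**Step 1.** Let $\mathcal L_k=\mathcal L(z_k)$, $\mathcal U_k=\mathcal U(z_k)$ and $\mathcal B=\mathcal L_k\cup\mathcal U_k$, and let $\mathcal N$ be the complement of $\mathcal B$. Solve, if possible,
$$\begin{pmatrix}\nabla^2_{\mathcal N}L(z_k)&\nabla_{\mathcal N}h(x_k)\\ \nabla_{\mathcal N}h(x_k)^T&0\end{pmatrix}\begin{pmatrix}d_{\mathcal N}\\ d_\mu\end{pmatrix}=-\begin{pmatrix}\nabla_{\mathcal N}L(z_k)\\ h(x_k)\end{pmatrix}. \tag{2}$$
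Form $\tilde x_k$ by projecting $(x_k)_{\mathcal N}+d_{\mathcal N}$ onto its bounds, and by setting the variables in $\mathcal L_k$ and $\mathcal U_k$ to their lower and upper bounds, respectively.

**Step 2 (Newton iteration).** If (2) was solved and
$$S_k:=\|(d_{\mathcal N},d_\mu,(\tilde x_k-x_k)_{\mathcal B})\|\le\Delta_k, \tag{3}$$
set $x_{k+1}=\tilde x_k$, $\mu_{k+1}=\bar\mu_k+d_\mu$, $\Delta_{k+1}=\beta\Delta_k$ and $\epsilon_{k+1}=\epsilon_k$.

**Step 3 (AL iteration).** Otherwise, find $x_{k+1}\in X$ with $\pi(x_{k+1},\nabla_xL_a(x_{k+1},\bar\mu_k;\epsilon_k))\le\tau_k$. Set $\mu_{k+1}=\bar\mu_k+2h(x_{k+1})/\epsilon_k$ and $\Delta_{k+1}=\Delta_k$. If $\|h(x_{k+1})\|_\infty\le\eta\|h(x_k)\|_\infty$, the iteration is *successful* and $\epsilon_{k+1}=\epsilon_k$. If not, it is *unsuccessful* and $\epsilon_{k+1}=\theta\epsilon_k$.

**Step 4.** Let $\bar\mu_{k+1}$ be the projection of $\mu_{k+1}$ onto $\mathcal M$.

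In P-D ALM$^+$, Step 2 also requires
$$\|h(\tilde x_k)\|_\infty\le\eta\|h(x_k)\|_\infty. \tag{4}$$
In ALM, Steps 1 and 2 are omitted. We say that the subproblems are *solved exactly* if Step 3 returns a global minimizer of $L_a(\cdot,\bar\mu_k;\epsilon_k)$ on $X$. This is admissible for every choice of the tolerances.

### 2.2 The Problem Class

For $\Gamma\ge1$, let $\mathcal C(\Gamma)$ be the class of problems (1) with the following properties.

- **(A1)** The functions $f$ and $h$ are $C^3$, their derivatives of orders one to three are bounded by $\Gamma$ on $X$, and $\|u-\ell\|\le\Gamma$.
- **(A2)** $\|h(x)\|_\infty\le\Gamma\,\pi(x,\nabla h(x)h(x))$ for all $x\in X$.
- **(A3)** There is a KKT pair $z^*\in X\times\mathcal M$ such that $\|z-z^*\|\le\Gamma r(z)$ for all $z\in X\times\mathbb R^p$ with $r(z)\le1/\Gamma$.

Condition (A2) excludes infeasible stationary points of $\|h\|^2$. Condition (A3) makes the KKT pair unique, so there is only one active set to identify.

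The *margin* $\delta^*$ is the smallest positive number among $x_i^*-\ell_i$, $u_i-x_i^*$ and $|\nabla_{x_i}L(z^*)|$, $i=1,\dots,n$. Note that $\delta^*\le\Gamma$. The estimate at $z$ is *correct* if
$$\{i:\nabla_{x_i}L(z^*)>0\}\subseteq\mathcal L(z)\subseteq\{i:x_i^*=\ell_i\},\qquad
\{i:\nabla_{x_i}L(z^*)<0\}\subseteq\mathcal U(z)\subseteq\{i:x_i^*=u_i\}.$$
Under strict complementarity, this is exact identification.

The constants $C,C_0,C_1,\dots$, and those in $O(\cdot)$, depend only on $n$, $p$, $\Gamma$ and the parameters. They never depend on $\delta^*$.

## 3 Upper Bounds

### 3.1 The Identification Neighborhood

By (A1), there is $H\le C$ such that $\|\nabla_xL(z)-\nabla_xL(z^*)\|\le H\|z-z^*\|$ on $X\times\mathbb R^p$. As for the methods in [6, 12], identification occurs in a ball whose radius is governed by the margin.

**Proposition 1.** *For a problem in $\mathcal C(\Gamma)$, the estimate is correct at every $z\in X\times\mathbb R^p$ with*
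$$\|z-z^*\|\le\frac{\delta^*}{2+(1+\nu)H+2/\nu}.$$

*Proof.* Let $E=\|z-z^*\|$. Suppose that $\nabla_{x_i}L(z^*)>0$. Then $x_i-\ell_i\le E\le(u_i-\ell_i)/2$, so $\omega_i\ge1/2$. Moreover, $g_i\ge\delta^*-HE>2E/\nu$. Hence $i\in\mathcal L(z)$.

Suppose instead that $x_i^*>\ell_i$. Then $g_i\le HE$ and $x_i-\ell_i\ge\delta^*-E>\nu HE$, so $i\notin\mathcal L(z)$. The argument for $\mathcal U$ is symmetric. ∎

### 3.2 Counting the Iterations

Let
$$E_k=\|z_k-z^*\|,\quad \hat E_k=\|(x_k,\mu_k)-z^*\|,\quad r_k=r(z_k),\quad I_k=\|h(x_k)\|_\infty.$$
Since $\mu^*\in\mathcal M$, we have $E_k\le\hat E_k$. The next lemma describes one iteration. Its last item is the usual contraction of multiplier methods under an error bound; see [8, 11].

**Lemma 1.** *There are constants $C_0\ge\Gamma$ and $\bar\epsilon\in(0,1/(2\Gamma)]$, independent of $\epsilon_0$, such that the following hold on $\mathcal C(\Gamma)$.*

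1. *$r_k/C_0\le E_k\le C_0r_k$.*
2. *At a Newton iteration, $\max\{E_k,E_{k+1}\}\le C_0\Delta_k$.*
3. *At an AL iteration, $E_{k+1}\le C_0\max\{\tau_k,I_{k+1}\}$ and $I_{k+1}\le C_0(\tau_k+\epsilon_k)$.*
4. *At an AL iteration with $\tau_k,\epsilon_k\le\bar\epsilon$, we have $\hat E_{k+1}\le\Gamma\max\{\tau_k,\epsilon_kE_k\}$.*

*Proof.* In item 1, the first inequality follows from Lipschitz continuity. The second follows from (A3) if $r_k\le1/\Gamma$, and from the boundedness of $X\times\mathcal M$ otherwise.

At a Newton iteration, (2) and (3) give $\|(\nabla_{\mathcal N}L(z_k),h(x_k))\|\le C\Delta_k$. For $i\in\mathcal B$, the $i$th component of $x_k-\mathcal P(x_k-\nabla_xL(z_k))$ has modulus at most $|(\tilde x_k-x_k)_i|\le\Delta_k$. Thus $r_k\le C\Delta_k$. Since $\|z_{k+1}-z_k\|\le\Delta_k$, item 2 follows.

At an AL iteration, $r(x_{k+1},\mu_{k+1})\le\max\{\tau_k,I_{k+1}\}$. This gives the first bound of item 3, by the argument for item 1. The second follows from (A2), the properties of $\pi$, the inequality $\tau_k\le\hat\tau$ and the identity
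$$\nabla h(x)h(x)=\tfrac{\epsilon_k}2\nabla_xL_a(x,\bar\mu_k;\epsilon_k)-\tfrac{\epsilon_k}2\nabla_xL(x,\bar\mu_k).$$

Finally, for small $\bar\epsilon$, item 3 allows us to apply (A3), so $\hat E_{k+1}\le\Gamma\max\{\tau_k,I_{k+1}\}$. The multiplier update gives $I_{k+1}\le\frac{\epsilon_k}2(\hat E_{k+1}+E_k)$. As $\Gamma\epsilon_k\le1$, item 4 follows. ∎

Let $\Lambda=\Lambda(\delta)=\max\{2,\log(1/\delta)\}$ and
$$\Phi(\delta)=\begin{cases}\Lambda&\text{for ALM},\\ \Lambda\log\Lambda&\text{for P-D ALM}^+,\\ \Lambda^2&\text{for P-D ALM}.\end{cases}$$
In the following result, the bound for P-D ALM adapts the counting argument of [2].

**Proposition 2.** *For each of the three methods, each problem in $\mathcal C(\Gamma)$ and each $\delta>0$, there is $k\le C\Phi(\delta)$ with $\max\{E_k,\tau_k\}\le\delta$.*

*Proof.* Let $k_0=O(\Lambda)$ be the first index with $\tau_{k_0}\le\min\{\bar\epsilon,\delta/(2C_0^2)\}$. Let $W$ be an interval of indices starting at $k_0$ such that $E_k,E_{k+1}>\delta$ for all $k\in W$. It suffices to show that $|W|=O(\Phi(\delta))$.

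By Lemma 1, every Newton iteration in $W$ has $\Delta_k>\delta/C_0$, and every AL iteration in $W$ satisfies
$$\delta<E_{k+1}\le C_0I_{k+1},\qquad \epsilon_k>\delta/(2C_0^2), \tag{5}$$
$$E_{k+1}\le\Gamma\epsilon_kE_k\le E_k/2\quad\text{if }\epsilon_k\le\bar\epsilon. \tag{6}$$
Hence $W$ contains $O(\Lambda)$ Newton iterations and $O(\Lambda)$ unsuccessful ones. By (5), a string of consecutive successful iterations in $W$ has length $O(\Lambda)$. This proves that $|W|=O(\Lambda^2)$.

For ALM, only $O(1)$ unsuccessful iterations have $\epsilon_k>\bar\epsilon$. So $W$ contains $O(\Lambda)$ iterations with $\epsilon_k>\bar\epsilon$. By (6), it contains $O(\Lambda)$ others.

For P-D ALM$^+$, consider the interval $W_j=\{k\in W:\epsilon_k=\epsilon_0\theta^j\}$. Only its last iteration can be unsuccessful. By (4), all Newton and successful iterations satisfy $I_{k+1}\le\eta I_k$. Let $n_j$ count the successful $k\in W_j$ such that $k-1$ is an AL iteration in $W$. For these $k$, if $\epsilon_0\theta^j\le\bar\epsilon$, then (5) and (6) give
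$$I_{k+1}\le C_0E_{k+1}\le C_0\Gamma\epsilon_kE_k\le C_0^2\Gamma\epsilon_0\theta^jI_k.$$
Using this for large $j$, and the factor $\eta$ for the other $j$, we get $I_{k+1}\le \exp(-(j+1)/C)\,I_k$ at every counted iteration.

By (5), it follows that $n_j\le C\Lambda/(j+1)$, and that $n_j=0$ unless $j=O(\Lambda)$. Therefore $\sum_jn_j=O(\Lambda\log\Lambda)$. The indices not counted are $k_0$, the unsuccessful iterations, and the Newton iterations with their successors. There are $O(\Lambda)$ of these. ∎

To show that identification persists, we need a local estimate. Let $b_k$ be the norm of the components of $x_k-x^*$ corresponding to the bounds active at $x^*$.

**Lemma 2.** *There is $C_1\ge1$ such that the following hold for problems in $\mathcal C(\Gamma)$ with strict complementarity.*

1. *If $E_k\le\delta^*/C_1$, then the estimate is correct, (2) has a unique solution, and $S_k\le C_1E_k$. If the step is accepted, then $E_{k+1}\le C_1(E_k^2+b_k)$ and $b_{k+1}=0$.*
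2. *If an AL iteration has $\hat E_{k+1}\le\delta^*/C_1$ and $\tau_k<\delta^*/2$, then $b_{k+1}\le\sqrt n\,\tau_k$.*

*Proof.* Correctness follows from Proposition 1. Let $\mathcal N$ be the set of non-active indices at $x^*$, let $\mathcal F=(\nabla_{\mathcal N}L,h)$, and let $K^*$ be the matrix of (2) at $z^*$. For small perturbations of $z^*$ in $(x_{\mathcal N},\mu)$ only, strict complementarity gives $r=\|\mathcal F\|_\infty$. Thus (A3) implies $\|v\|\le\Gamma\|K^*v\|$ for all $v$.

For large $C_1$, the matrix of (2) at $z_k$ therefore has an inverse of norm at most $2\Gamma$. Expanding $\mathcal F(z^*)=0$ about $z_k$ gives
$$(d_{\mathcal N},d_\mu)=((x^*-x_k)_{\mathcal N},\ \mu^*-\bar\mu_k)+O(E_k^2+b_k).$$
Item 1 follows because projections are nonexpansive.

In item 2, for large $C_1$, each active component of $\nabla_xL(x_{k+1},\mu_{k+1})$ has the same sign as at $z^*$ and modulus at least $\delta^*/2>\tau_k$. Step 3 then forces that variable to lie within $\tau_k$ of its bound. ∎

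We can now bound the identification time.

**Theorem 1.** *Apply any of the three methods to a problem in $\mathcal C(\Gamma)$. Then the estimate is correct at some iteration $k\le C\Phi(\delta^*)$. If strict complementarity holds and $\epsilon_0\le\bar\epsilon$, it is correct at every $k\ge C\Phi(\delta^*)$.*

*Proof.* The first claim follows from Propositions 1 and 2.

For the second, let $\varsigma=\delta^*/C_2$, with $C_2\ge C_1$ so large that $C_1\varsigma\le1/2$. Let $\delta=\varsigma/C_3$, with $C_3$ so large that
$$\Gamma\delta\le\varsigma,\qquad 2\sqrt nC_1\delta\le\varsigma,\qquad \delta\le\bar\epsilon,\qquad \delta<\delta^*/2.$$
At the index given by Proposition 2, we have $E_k\le\varsigma$ and $b_k\le\sqrt n\,\delta$. A Newton iteration preserves these two inequalities, by item 1 of Lemma 2. An AL iteration gives $\hat E_{k+1}\le\max\{\Gamma\delta,\varsigma/2\}\le\varsigma$ by Lemma 1, so it preserves them by item 2 of Lemma 2. The estimate therefore remains correct. ∎

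## 4 Construction of the Examples

The examples exploit the fact that $\Delta_k$ does not decrease while Newton steps are rejected. A string of AL iterations can bring the error far below $\Delta_k$. Two accepted Newton steps then undo this progress, the first in $x$ and the second in $\mu$, and the cycle repeats.

As in [4], we prescribe the iterates first and then interpolate a function. For other smooth convex counterexamples obtained by interpolation, see [3].

Fix the parameters of the method and let $p=1$. Adding a multiple of $h$ to $f$ only translates the multipliers, so we may assume that $\bar\mu_{\min}<0<\bar\mu_{\max}$. Set
$$c=\min\Big\{|\bar\mu_{\min}|,\ \frac1{20\nu},\ \frac{\eta}{8\max\{1,\epsilon_0\}}\Big\},\qquad \lambda(\epsilon)=\frac{c\epsilon}{2+c\epsilon}.$$
Then $c<1$, and $c\epsilon/3\le\lambda(\epsilon)\le\eta/16$ for $0<\epsilon\le\epsilon_0$.

### 4.1 A Model Problem

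Fix $\chi\in\{0,1\}$. The value $1$ will serve for P-D ALM, and $0$ for both versions. For $y\in\mathbb R^5$, define the linear functions
$$s=y_1+y_2+y_3+y_4,\qquad h=y_5+\chi s,\qquad e=s-y_5,\qquad Ay=(h,e).$$
The model problem is to minimize $cF(Ay)$ subject to $h=0$ and $y\in Y$, where
$$F(h,e)=\tfrac12h^2+\tfrac12(1-h)e^2,\qquad Y=[0,\tfrac1{80}]^4\times[-\tfrac1{16},\tfrac1{16}].$$
On $Y$ we have $|h|,|e|\le1/8$. Also, $s=(h+e)/(1+\chi)$ and $y_5=(h-\chi e)/(1+\chi)$. Hence, for $y\in Y$ and $v\in\mathbb R^5$,
$$\nabla^2F(Ay)\succeq\tfrac34I,\qquad \|y\|\le2\|Ay\|,\qquad |s(v)|\le\sqrt2\|Av\|. \tag{7}$$

For $0<\kappa\le1/200$, put
$$m(\kappa)=\frac{\kappa^2(1+\chi\kappa)}{2(1-\chi\kappa)}\in[\kappa^2/2,\kappa^2],\qquad b=b(\kappa)=\frac{\chi\kappa^2}{2(1-\kappa)}\le\kappa^2.$$
We use three kinds of states $(y;\mu)$, where $0<t\le1/200$:
$$\begin{aligned}
Z^1(\kappa)&=\big((\kappa/3,\kappa/3,\kappa/3,0,0);\ 0\big),\\
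Z^2(\kappa)&=\big((\kappa/4,\kappa/4,0,0,b);\ -c\,m(\kappa)\big),\\
Z^3(t)&=\big(\tfrac t{1+\chi}(\tfrac14,\tfrac14,\tfrac14,\tfrac14,1);\ -ct\big).
\end{aligned}$$

The gradient $g$ of the model Lagrangian has components
$$g_1=\dots=g_4=\chi(cF_h+\mu)+cF_e,\qquad g_5=cF_h+\mu-cF_e,$$
where $F_h=h-e^2/2$ and $F_e=(1-h)e$. Its values at the three states are as follows.

- At $Z^1$, the ratio $g_1/c$ equals $\kappa$ if $\chi=0$, and $2\kappa-3\kappa^2/2$ if $\chi=1$.
- At $Z^2$, it equals $\kappa/2$ if $\chi=0$, and $\kappa-e^2/2-he-m(\kappa)$ if $\chi=1$.
- At $Z^3$, we have $(h,e)=(t,0)$ and $g=0$.

Thus, at $Z^1$ and $Z^2$, we have $0<\nu g_1\le2\nu cs\le s/10$, while each positive $y_i$ with $i\le4$ is at least $s/4$. Moreover, $\nu|g_5|\le3\nu c\kappa$ is smaller than the distance from $y_5$ to its bounds. So, at all three states,
$$\mathcal L=\{i\le4:y_i=0\},\qquad\mathcal U=\emptyset,\qquad\mathcal N\supseteq\{1,2,5\}. \tag{8}$$

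Extend $d_{\mathcal N}$ by zeros to $d\in\mathbb R^5$. The columns of $A$ indexed by $\mathcal N$ have rank two. For the model, system (2) is therefore equivalent to
$$c\nabla F+c\nabla^2F\,Ad+(\mu+d_\mu)(1,0)^T=0,\qquad h(y+d)=0,$$
that is, to
$$Ad=-\Big(h,\frac e{1-h}\Big),\qquad \mu+d_\mu=-\frac{c\,e^2(1+h)}{2(1-h)}. \tag{9}$$
These equations do not determine $d$. We select the following solutions.

- **(S1)** At $Z^1(\kappa)$, take $y+d=(\kappa/4,\kappa/4,-\kappa/2-b,0,b)$. After projection, this step leads to $Z^2(\kappa)$. Its length $\|(d,d_\mu)\|$ is at most $\kappa+3\kappa^2\le2\kappa$.
- **(S2)** At $Z^3(t)$, given $\kappa'$, take $y+d=(\kappa'/3,\kappa'/3,\kappa'/3,-\kappa',0)$. This step leads to $Z^1(\kappa')$ and has length at most $2\kappa'+3t$.
- **(S3)** At $Z^2(\kappa)$ or $Z^3(t)$, take the solution with $d_1=2\Delta_0$ and $d_3=d_4=0$. Its length exceeds $\Delta_0$.

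In each case $\|Ad\|\ge\|Ay\|$, by (9) and $h\ge0$. Also, $\|d\|\le M$ for some $M$ depending only on $\Delta_0$.

### 4.2 The Prescribed Sequence

Let $\alpha_j=\alpha_0(\beta^2/16)^j$, where $\alpha_0=\min\{\beta\Delta_0/4,1/400\}$. Any numbers $\kappa_j\in[\alpha_j,2\alpha_j]$ satisfy
$$\kappa_{j+1}\le\kappa_j/8,\qquad 2\kappa_j\le\Delta_0\beta^{2j+1}. \tag{10}$$
For $j\ge0$ and $i\ge1$, set $t_{j,i}=m(\kappa_j)\Pi_{j,i}$, where
$$\Pi_{j,i}=\begin{cases}\lambda(\epsilon_0)^i&\text{if }\chi=1,\\ \lambda(\epsilon_0\theta^j)\,\lambda(\epsilon_0\theta^{j+1})^{i-1}&\text{if }\chi=0.\end{cases}$$

Given positive integers $T_0,T_1,\dots$, let *cycle $j$* be the list of $T_j+2$ states
$$Z^1(\kappa_j),\quad Z^2(\kappa_j),\quad Z^3(t_{j,1}),\ \dots,\ Z^3(t_{j,T_j}).$$
Attach the step (S1) to its first state, (S2) with $\kappa'=\kappa_{j+1}$ to its last state, and (S3) to the others. Concatenating the cycles gives states $(y^k;\mu^k)$ and directions $d^k$ for $k\ge0$. Put $\xi^k=Ay^k\neq0$.

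Different cycles pass through the same scales. For the interpolation, we must keep their points apart.

**Lemma 3.** *The numbers $\kappa_j$ can be chosen, independently of $\{T_j\}$, so that $\|\xi^k-\xi^l\|\ge\|\xi^k\|^2/5$ whenever $k\ne l$.*

*Proof.* We choose $\kappa_j$ inductively so that $|\log(t_{j,i}/t')|\ge t'$ for all $i\ge1$ and all $t'=t_{j',i'}$ with $j'<j$ and $i'\ge1$.

As $\kappa$ ranges over $[\alpha_j,2\alpha_j]$, the value $\log m(\kappa)$ covers an interval of length one. A given $t'$ excludes intervals of length $2t'\le1$ whose centers are at least $\log16>2$ apart. At most one of them meets that unit interval. The excluded measure is thus at most $2\sum t'\le2\sum_{j'<j}\kappa_{j'}^2<1$, so a choice exists.

Two values $t,t'$ with distinct indices now satisfy $|\log(t/t')|\ge\min\{t,t'\}$, and this is also true within a cycle. Say $t>t'$. If $t\ge2t'$, then $t-t'\ge t/2$. Otherwise, $t-t'\ge t'\log(t/t')\ge t'^2\ge t^2/4$. This settles pairs of states of type $Z^3$.

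At the states of types $Z^1$ and $Z^2$, we have $e>0$ and $\|\xi\|\le2e$. By (10), their successive values of $e$ decrease by a factor of at least two. The states of type $Z^3$ have $e=0$. So, if one point of a pair has type $Z^1$ or $Z^2$, the distance is at least a quarter of its norm. Both norms are then at most five times the distance. Since they are less than one, the claim follows. ∎

### 4.3 Convex Interpolation

We now build a perturbation that makes the selected directions the only solutions of the Newton systems, without changing the gradients at the prescribed points.

**Lemma 4.** *There is $\psi\in C^\infty(\mathbb R^5)$ with the following properties.*

1. *$\nabla\psi(y^k)=0$ and $\nabla^2\psi(y^k)d^k=0$ for all $k$.*
2. *For $y\in Y$, we have $v^T\nabla^2\psi(y)v\ge-\frac14\|Av\|^2$. If $Ay\ne0$, $Av=0$ and $v\ne0$, then $v^T\nabla^2\psi(y)v>0$.*
3. *All derivatives of $\psi$ vanish where $Ay=0$. Those of any given order are bounded on $Y$ in terms of that order and $M$ only.*

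*Proof.* Let $Qy=(y_1,y_2,y_3)$, so that $y\mapsto(Ay,Qy)$ is invertible. Define
$$J_k=\frac{Qd^k(Ad^k)^T}{\|Ad^k\|^2},\qquad \varrho_k=\frac{\|\xi^k\|^2}{15}.$$
Then $J_kAd^k=Qd^k$ and $\|J_k\|\le M/\|\xi^k\|$. By Lemma 3, the closed discs with centers $\xi^k$ and radii $\varrho_k$ are disjoint. They accumulate only at the origin.

Fix a smooth function $\varphi$ supported in the unit disc and equal to one near zero. For $\xi\ne0$, let
$$\gamma(\xi)=\sum_k\varphi\Big(\frac{\xi-\xi^k}{\varrho_k}\Big)\big[Qy^k+J_k(\xi-\xi^k)\big].$$
On the $k$th disc, $\|\xi\|$ is comparable with $\|\xi^k\|$. Hence, for each $i\ge0$, we have $\|D^i\gamma(\xi)\|\le C(i,M)\|\xi\|^{-2i}$.

With $w(\xi)=w_0\exp(-1/\|\xi\|^2)$ and $R(y)=Qy-\gamma(Ay)$, define
$$\psi(y)=\tfrac12w(Ay)\|R(y)\|^2\quad\text{if }Ay\ne0,\qquad\psi(y)=0\quad\text{otherwise}.$$
As $Ay\to0$ with $y$ bounded, every derivative of $\psi$ tends to zero faster than any power of $\|Ay\|$. This gives smoothness and item 3.

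Let $a=Av$ and $\zeta=Qv-D\gamma\,a$. Where $Ay\ne0$,
$$v^T\nabla^2\psi\,v=w\|\zeta\|^2+2(Dw\,a)R^T\zeta+\tfrac12D^2w[a,a]\|R\|^2-wR^TD^2\gamma[a,a]. \tag{11}$$
The first two terms add up to at least $-(Dw\,a)^2\|R\|^2/w$. On $Y$, the right-hand side is therefore at least
$$-C(M)\,w_0\exp(-1/\|Ay\|^2)\,\|Ay\|^{-6}\|a\|^2.$$
This is at least $-\frac14\|a\|^2$ for a small $w_0>0$ depending only on $M$. If $a=0$, then (11) equals $w\|Qv\|^2$. Item 2 follows.

At $y^k$, we have $R=0$ and $D\gamma=J_k$. So $\nabla\psi=0$ and $\nabla^2\psi=w\,(Q-J_kA)^T(Q-J_kA)$, which proves item 1. ∎

Finally, we add a variable that sets the margin. For $x=(y,x_6)$ and $\delta\in[0,1/20]$, consider
$$\min\ f(x)=c\Big[F(Ay)+\psi(y)+x_6\Big(\frac s4+\frac{x_6}2-\delta\Big)\Big]\quad\text{s.t.}\quad h=0,\quad x\in Y\times[0,1]. \tag{12}$$

**Proposition 3.** *Problem (12) is convex and belongs to $\mathcal C(\Gamma)$, with $\Gamma$ independent of $\delta$ and $\{T_j\}$. The same $\Gamma$ serves for all $\epsilon_0\le1$. The KKT pair is $x^*=(0,\delta)$, $\mu^*=0$, and it satisfies LICQ and SOSC. If $\delta>0$, it also satisfies strict complementarity and SSOSC, and $\delta^*=c\delta/4$.*

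*Proof.* By (7) and Lemma 4, the Hessian form of $f$ in a direction $(v,v_6)$ is at least
$$c\big(\tfrac12\|Av\|^2+v_6^2+\tfrac12v_6s(v)\big)\ge\tfrac c4\big(\|Av\|^2+v_6^2\big). \tag{13}$$
Thus $f$ is convex on the box. By item 2 of Lemma 4, its Hessian is positive definite wherever $Ay\ne0$.

We have $\nabla f(x^*)=\frac{c\delta}4(1,1,1,1,0,0)$, so $(x^*,0)$ is a KKT pair. LICQ holds because $\partial_5h=1$ and $y_5$ is non-active. If $v_1,\dots,v_4\ge0$ and $Av=0$, then $v=0$, so (13) gives SOSC. For $\delta>0$, strict complementarity and the value of $\delta^*$ are read from $x^*$ and $\nabla f(x^*)$. SOSC then coincides with SSOSC.

Condition (A1) follows from Lemma 4. Condition (A2) holds because $y_5-h=-\chi s$ lies within the bounds on $y_5$, so the fifth component of $x-\mathcal P(x-\nabla h\,h)$ equals $h$.

It remains to prove (A3). The constants below depend only on $c$ and $M$. Let $r=r(x,\mu)$, $g=\nabla_xL(x,\mu)$, $x'=\mathcal P(x-g)$ and $D=\|x'-x^*\|$. Then $\|x-x'\|\le Cr$ and $|h(x')|\le Cr$.

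If $x_5'$ were at a bound, we would have $|h(x')|\ge1/80$. So, for small $r$, we get $g_5=x_5-x_5'$, and
$$|\mu|=|g_5-\partial_5f(x)|\le C(r+D).$$
The projection inequality gives $g^T(x'-x^*)\le(x-x')^T(x'-x^*)\le CrD$. Using (7), (13) and $\nabla f(x^*)^T(x'-x^*)\ge0$, we obtain
$$\begin{aligned}
\tfrac c{16}D^2&\le\nabla f(x')^T(x'-x^*)\\
&=(\nabla f(x')-\nabla f(x)+g)^T(x'-x^*)-\mu h(x')\le Cr(D+r).
\end{aligned}$$
Hence $D\le Cr$, and $\|(x,\mu)-z^*\|\le Cr$. Lastly, $c$ and $M$ are the same for all $\epsilon_0\le1$. ∎

## 5 Lower Bounds

We first check that the algorithm follows the prescribed sequence until $s$ reaches the scale of the margin.

**Proposition 4.** *Apply P-D ALM to (12) from $x_0=(y^0,0)$ and $\bar\mu_0=0$, solving the subproblems exactly. Suppose that $s(y^k)>4\delta$ for all $k\le K$. Then*
$$x_k=(y^k,0),\qquad\bar\mu_k=\mu^k,\qquad 6\in\mathcal L_k\qquad\text{for all }k\le K.$$
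*Along these iterations, $\epsilon_k$ is constant if $\chi=1$, and is reduced once per cycle if $\chi=0$. For $\chi=0$, the same holds for P-D ALM$^+$.*

*Proof.* We argue by induction. At $((y^k,0),\mu^k)$, the sixth component of $\nabla_xL$ is $c(s/4-\delta)>0$, so $6\in\mathcal L_k$. The other components agree with those of the model, so (8) applies to them.

By Lemma 4, the selected step solves (2). It is the only solution, since $\nabla^2f(x_k)$ is positive definite and $\nabla_{\mathcal N}h\ne0$.

Cycle $j$ begins with threshold $\Delta_0\beta^{2j}$. Its steps (S1) and (S2) have length at most $2\kappa_j$, so both pass (3), by (10). If $\chi=0$, they lead to points with $h=0$, so they also pass (4).

The steps (S3) fail (3), and an AL iteration follows. Write $\bar\mu_k=-ct$ and $\lambda=\lambda(\epsilon_k)$, and note that
$$-ct+2\lambda t/\epsilon_k=-c\lambda t.$$
Consider the primal point of $Z^3(\lambda t)$ with $x_6=0$. By this identity, $\nabla_xL_a(\cdot,\bar\mu_k;\epsilon_k)$ vanishes there in the first five components. The sixth is positive by hypothesis. This point therefore minimizes the convex subproblem, and it is the only minimizer because the Hessian is positive definite there. The next state is $Z^3(\lambda t)$. All multipliers lie in $[-c,0]\subseteq\mathcal M$, so Step 4 has no effect.

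An AL iteration from a state $Z^3$ multiplies $h$ by $\lambda\le\eta$ and is successful. From $Z^2(\kappa_j)$, the new value of $h$ lies in $(0,\eta\kappa_j^2]$. The old value is at least $\kappa_j/2$ if $\chi=1$, and zero if $\chi=0$. So this iteration is successful exactly when $\chi=1$, in agreement with the definition of $\Pi_{j,i}$. ∎

We can now show that Theorem 1 is sharp for both versions of the method.

**Theorem 2.** *For every choice of the parameters, there are $\Gamma$ and $c_0>0$ with the following property. Choose P-D ALM or P-D ALM$^+$, with exactly solved subproblems. For every sufficiently small $\delta^*>0$, there are a problem in $\mathcal C(\Gamma)$ with margin $\delta^*$ and a starting pair such that the estimate is incorrect at every iteration*
$$k\le c_0\log^2(1/\delta^*)\qquad\text{for P-D ALM},$$
$$k\le c_0\log(1/\delta^*)\log\log(1/\delta^*)\qquad\text{for P-D ALM}^+.$$
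*The problem has six variables, one linear equality, and a $C^\infty$ objective that is convex on the box. It satisfies LICQ, strict complementarity and SSOSC. For P-D ALM, $\epsilon_k=\epsilon_0$ throughout these iterations.*

*Proof.* Take (12) with $\delta=4\delta^*/c$. Since $x_6^*>0$, the estimate is incorrect whenever $6\in\mathcal L_k$. By Propositions 3 and 4, it suffices to keep $s(y^k)>4\delta$ for long enough. Every state of cycle $j$ satisfies
$$s\ge t_{j,T_j}/2\ge\alpha_j^2\,\Pi_{j,T_j}/4. \tag{14}$$

For P-D ALM, let $\chi=1$ and $T_j=j+1$. Then (14) gives $s\ge \exp(-C(j+1))$ in cycle $j$. This cycle starts at the index $j(j+5)/2$, so
$$s(y^k)\ge \exp\big(-C\sqrt{k+1}\big)\qquad\text{for all }k. \tag{15}$$
The first bound follows.

For P-D ALM$^+$, let $\chi=0$. Since $\Pi_{j,i}\ge(c\epsilon_0\theta^{j+1}/3)^i$, inequality (14) gives $s\ge \exp(-C_4(j+1)T_j)$ in cycle $j$, with $C_4$ independent of $\{T_j\}$. Set
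$$J=\Big\lfloor\frac{\log(1/\delta)}{2C_4}\Big\rfloor,\qquad T_j=\max\Big\{1,\Big\lfloor\frac J{j+1}\Big\rfloor\Big\}.$$
In the cycles $j<J$, we have $s\ge\sqrt\delta>4\delta$. The number of iterations in these cycles is
$$\sum_{j<J}(T_j+2)\ge\sum_{j<J}\frac J{j+1}\ge J\log J,$$
which proves the second bound. ∎

The constant $\Gamma$ is the same for all $\epsilon_0\le1$, and $\bar\epsilon$ does not depend on $\epsilon_0$. Hence Theorem 2 also covers the range $\epsilon_0\le\bar\epsilon$, and the bounds for permanent identification are sharp as well.

Along the prescribed iterations, the variables estimated as active are already at their bounds. Including their displacement in the right-hand side of (2) would therefore change nothing.

Taking $\delta=0$ shows what happens when SSOSC is weakened to SOSC.

**Theorem 3.** *Fix the parameters and solve the subproblems exactly. Each statement below holds for some starting pair and some convex problem (12) satisfying LICQ and SOSC, with $z_k\to z^*$.*

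1. *For P-D ALM, $\epsilon_k=\epsilon_0$ and $\|x_k-x^*\|\ge \exp(-C\sqrt{k+1})$ for all $k$.*
2. *Given any positive sequence $a_k\to0$, both P-D ALM and P-D ALM$^+$ have $\|x_k-x^*\|\ge a_k$ for infinitely many $k$, and $\epsilon_k\to0$.*

*On the same problems, ALM converges R-linearly from every starting pair, and its penalty parameter is eventually constant.*

*Proof.* With $\delta=0$, Proposition 4 applies for every $K$. Moreover, $z_k\to z^*$ because $\kappa_j\to0$. Item 1 follows from (15) and $\|y\|\ge s/2$.

For item 2, let $\chi=0$. At the first index $k$ of cycle $j+1$, we have $\|x_k-x^*\|=\kappa_{j+1}/\sqrt3$. This number does not depend on the cycle lengths. So we can choose $T_j$, inductively, large enough that $a_k\le\kappa_{j+1}/\sqrt3$ at that index.

For ALM, apply Lemma 1 with $\tau_k=0$. It gives $I_{k+1}\le C\epsilon_kI_k$ whenever $k\ge1$ and $\epsilon_k\le\bar\epsilon$. Hence only finitely many iterations are unsuccessful. From then on $I_{k+1}\le\eta I_k$, and $E_k\le C_0I_k$. ∎

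By Proposition 2, P-D ALM satisfies $\min_{i\le k}E_i\le C\exp(-\sqrt k/C)$ on $\mathcal C(\Gamma)$. So the order $\sqrt k$ in item 1 is sharp for the best iterate.

## 6 A Modified Threshold

The loss disappears if the threshold records the progress made by the AL iterations. At Newton iterations of P-D ALM, replace the update of $\Delta_k$ by
$$\Delta_{k+1}=\beta\min\{\Delta_k,r_k\}. \tag{16}$$
Using the KKT residual to control Newton-type steps is a familiar idea; see [10]. Rule (16) keeps the test (3) and needs no evaluation at the trial point.

**Theorem 4.** *Apply P-D ALM with (16) and $\epsilon_0\le\bar\epsilon$ to a problem in $\mathcal C(\Gamma)$. Then Proposition 2 and Theorem 1 hold with $\Phi=\Lambda$. If, in addition, strict complementarity holds and the subproblems are solved exactly, then $z_k\to z^*$ and $E_{k+1}\le C_1E_k^2$ for all large $k$.*

*Proof.* Lemmas 1 and 2 do not depend on the update of $\Delta_k$. Let $W$ be as in the proof of Proposition 2, and let $k_1<\dots<k_N$ be its Newton iterations. As before, $N=O(\Lambda)$ and $\Delta_{k_i}>\delta/C_0$. By (6), each AL iteration in $W$ at least halves $E_k$, so any string of them has length $O(\Lambda)$.

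For $i\le N-2$, Lemma 1 and (16) give
$$E_{k_i+1}\le C_0\Delta_{k_i},\qquad \Delta_{k_{i+2}}\le r_{k_{i+1}}\le C_0E_{k_{i+1}}.$$
The number of AL iterations between $k_i$ and $k_{i+1}$ is thus at most $\log_2(C_0^2\Delta_{k_i}/\Delta_{k_{i+2}})$. The sum of these bounds telescopes to $O(\Lambda)$. At most three strings remain, so $|W|=O(\Lambda)$. The proof of Theorem 1 now applies unchanged.

For the last claim, take $\tau_k=0$ in that proof. Eventually $E_k\le\varsigma$ and $b_k=0$, so both kinds of iteration give $E_{k+1}\le E_k/2$. We may assume that $E_k>0$ for all $k$. Then $\Delta_k$ is positive and changes only at Newton iterations, while $S_k\to0$. Hence there are infinitely many Newton iterations.

At a Newton iteration, $E_k\le C_0\min\{\Delta_k,r_k\}=C_0\Delta_{k+1}/\beta$. If $k$ is large, it follows that $S_{k+1}\le C_1^2E_k^2\le\Delta_{k+1}$. So all later iterations are Newton iterations, and Lemma 2 gives the quadratic estimate. ∎

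## 7 Conclusions

Under assumptions (A1)–(A3) and geometric tolerances, we determined the worst-case number of outer iterations that P-D ALM needs to identify the active set, as a function of the margin. For both acceptance tests in [5], its order is larger than that of the method without Newton steps. We also showed that LICQ and SOSC guarantee no rate for the last iterate, even on convex problems. For a small initial penalty parameter, tying the threshold to the KKT residual recovers the logarithmic bound.

Our examples depend on the parameters of the method, use exact subproblem solutions, and are smooth but not analytic. We do not know whether the same lower bounds hold for polynomial data of fixed degree.
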